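# Regime persistence and the limits of estimating high-dimensional Markov-switching VARs

Claude

*Autonomous unpublished manuscript*

*Abstract:* Maung (2021) derives the oracle property for sparse Markov-switching vector autoregressions (MS-VARs) with $K^*=o(T^{1/4})$ non-zero parameters, under a local assumption on the initial estimator. We ask what growth is possible without that assumption, in Gaussian models with one lag and a fixed but possibly large number of regimes. When only the intercept switches, the answer changes at the staying probabilities $w_1,w_2,w_3,\ldots=2/3,8/15,16/35,\ldots$. For $w_j<p<w_{j-1}$ we construct sparse models, with all staying probabilities at least $p$, in which low-degree polynomial estimators fail below $T\approx K^{*2j}$. A polynomial-time procedure succeeds just above this size, and exhaustive search needs only order $\sqrt{K^*}\log K^*$ observations. The same thresholds give the minimax rate $(\log d/T)^{1/(8j)}$ for detecting a switching intercept among $d$ series. This rate holds among all tests, over bounded, stable and uniformly mixing models, when $d$ diverges and $\log d$ is at most a small power of $T$. When the autoregressive coefficients may also switch, no level of persistence and no power of $K^*$ suffices for low-degree estimators. In these last examples, several hidden states may share one parameter value.

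## 1. Model

We study how many observations are needed to estimate, or merely to detect, regime switching in the stationary system

$$y_t=\mu(S_t)+A(S_t)y_{t-1}+\Sigma(S_t)^{1/2}\varepsilon_t,\qquad t=1,\ldots,T. \tag{1}$$

Here $y_t\in\mathbb R^d$, the errors are i.i.d. $N(0,I_d)$, and $\{S_t\}$ is an independent, hidden, irreducible Markov chain on $\{1,\ldots,M\}$ with transition probabilities $p_{il}$. This is the model of Maung (2021) with one lag, Gaussian errors and a constant as the exogenous regressor.

Maung obtains estimation consistency, selection consistency and asymptotic normality for a SCAD estimator initialized by the Lasso. His condition (A8) limits the number $K^*$ of non-zero parameters to $o(T^{1/4})$. His condition (A5) places the initial estimate and the truth in one region where the log-likelihood is concave. The later guarantees of Li, Safikhani and Shojaie (2022) for a regularized EM algorithm also start near the truth. How fast may $K^*$ grow when the initial estimate has to be computed?

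For independent regimes, Diakonikolas, Kane and Stewart (2017) show that a mixture can imitate many Gaussian moments along a hidden direction, which obstructs efficient learning. Economic regimes are persistent, however. Maung simulates staying probabilities of 0.8 and estimates 0.79 and 0.88. Persistence is usually helpful. Hidden Markov models with full-rank transitions and emissions can be learned from low-order moments (Hsu, Kakade and Zhang, 2012), and memory improves the rates in two-state Gaussian models (Zhang and Weinberger, 2022; Kaddouri and Ndaoud, 2026).

We determine how much protection persistence gives once an autoregressive term is present. Let

$$w_0=1,\qquad w_j=\frac{2\cdot4\cdots(2j)}{3\cdot5\cdots(2j+1)}.$$

Suppose only the intercept switches and every regime stays with probability at least $p\in(w_j,w_{j-1})$. Then the data can share all joint moments of order below $4j$ with a Gaussian VAR that has no regimes, and they cannot share those of order $4j$ as well. The table lists the consequences.

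| Persistence $p$ | Moment order needed | Largest $K^*$ in our examples | Minimax detectable switch |
|---|---|---|---|
| $(2/3,\,1)$ | 4 | $T^{1/2}$ | $(\log d/T)^{1/8}$ |
| $(8/15,\,2/3)$ | 8 | $T^{1/4}$ | $(\log d/T)^{1/16}$ |
| $(16/35,\,8/15)$ | 12 | $T^{1/6}$ | $(\log d/T)^{1/24}$ |
| $(w_j,\,w_{j-1})$ | $4j$ | $T^{1/(2j)}$ | $(\log d/T)^{1/(8j)}$ |

The third column holds up to factors $T^{o(1)}$. It pairs a lower bound for low-degree polynomials with a polynomial-time upper bound. The fourth concerns all tests, under the conditions of section 4.1.

Switching variances leave the threshold $2/3$ in place. Switching autoregressive coefficients remove all thresholds: parameters that stay unchanged with probability 0.99 can still imitate any prescribed number of Gaussian moments. All our examples use a number of states that is fixed in $T$ but may be very large, and the last kind allows states to share parameter values.

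The closest testing results are for small or local departures from linearity. Carrasco, Hu and Ploberger (2014) find local alternatives of order $T^{-1/4}$ and examine when an autoregressive term deprives their test of power. Kasahara and Shimotsu (2018) find alternatives of order $T^{-1/8}$ with two regimes, and Dufour and Luger (2017) test with residual moments. Quadratic computational gaps are known for sparse mixed regression with independent labels (Brennan and Bresler, 2020). To our knowledge, the dependence of these exponents on persistence is new.

Our constructions are also related to the Markov cubature rules of Filipović, Larsson and Pulido (2020), which match conditional moments from every state. Those authors show that such rules generically fail at order four for diffusions in continuous time, and they construct rules for long time steps. We match stationary joint moments instead. A lattice chain does this except near its boundary, and hidden states then cancel the boundary error exactly.

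Section 2 sets up the problem and section 3 describes a moment test. Section 4 states the results, section 5 concludes, and the appendix contains the proofs.

## 2. Problem formulation

### 2.1 Notation and persistence

Write $\Phi(i)=(\mu(i),A(i),\Sigma(i))$. The *persistence* of (1) is

$$\min_i P\{\Phi(S_{t+1})=\Phi(S_t)\mid S_t=i\}.$$

It equals $\min_i p_{ii}$ when the states have distinct parameters. A model *switches* if $\Phi$ is not constant. We write $\Delta y_t=y_t-y_{t-1}$, and use $\|\cdot\|$ for Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.

The scalar case of (1) is

$$z_t=m(S_t)+a(S_t)z_{t-1}+\sigma(S_t)\varepsilon_t,\qquad |a|<1,\quad\sigma>0. \tag{2}$$

We call (2) *masked to order $r$* if its joint moments of degree at most $r$ equal those of a centered stationary Gaussian AR(1) with unit innovation variance and some coefficient $\rho\in(0,1)$.

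### 2.2 A sparse family of MS-VARs

Take a masked model with $a(i)=\rho(1-\theta_i)$ and $\sigma^2(i)=1-\theta_i$, where $0<\theta_i<1$. For a unit vector $v\in\mathbb R^d$, let $\mathbb P_v$ be the law of (1) with

$$\mu(i)=m(i)v,\qquad A(i)=\rho(I-\theta_ivv^\top),\qquad \Sigma(i)=I-\theta_ivv^\top. \tag{3}$$

Let $\mathbb Q$ be the law of the stationary VAR $y_t=\rho y_{t-1}+\varepsilon_t$. Under $\mathbb P_v$, the series $v^\top y_t$ follows (2). The components orthogonal to $v$ are independent of it and behave as under $\mathbb Q$. Hiding a non-Gaussian law along one direction in this way follows Diakonikolas, Kane and Stewart (2017).

Let $d=k^2$, and let $V_k$ be the set of vectors with exactly $k$ non-zero entries, each equal to $\pm k^{-1/2}$. Let $\mathbb P$ be the average of $\mathbb P_v$ over $V_k$. Counting intercepts, autoregressive coefficients and precision entries gives $K^*\asymp d$. The scalar model does not change with $d$ or $T$.

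Our computational bounds concern statistics that are polynomials in the data. This is a standard model of efficient inference (Kunisky, Wein and Bandeira, 2019; Schramm and Wein, 2022). The bounds are unconditional for this class, but they are only evidence about general algorithms.

## 3. A moment test for switching intercepts

Fix $j\ge1$ and put $W_t=(\Delta y_t^\top,\Delta y_{t-1}^\top)^\top$, which has mean zero. For $2\le n\le 2j$ and $\mathbf i\in\{1,\ldots,2d\}^{2n}$, define

$$\Gamma_{\mathbf i}=E\prod_{s=1}^{2n}W_{t,i_s}-\sum_{\text{pairings}}\ \prod_{\{s,s'\}}E[W_{t,i_s}W_{t,i_{s'}}].$$

These quantities vanish for Gaussian data, by Isserlis' formula. Let $\hat\Gamma_{\mathbf i}$ replace expectations by time averages. The test rejects when

$$\max_{\mathbf i}|\hat\Gamma_{\mathbf i}|>C_0\sqrt{\log d/T}. \tag{4}$$

It takes $O(Td^{4j})$ operations and needs neither $M$ nor an estimate of $A$.

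## 4. Asymptotic theory

### 4.1 Regularity conditions

Let $\mathcal C(p,\Lambda)$ be the class of models (1), with any number of states, that satisfy the following conditions.

- **(B1)** $A$ and $\Sigma$ do not switch, and $\|A\|\le1-1/\Lambda$. The quantities $\|\Sigma\|$, $\max_i\|\mu(i)\|$ and the $\ell_1$ norms of the rows of $A$ are at most $\Lambda$.
- **(B2)** $\sum_l\min_i p_{il}\ge1/\Lambda$.
- **(B3)** The persistence is at least $p$.

For results on this class we also assume:

- **(B4)** $d\to\infty$ and $\log d\le T^{1/(32j)}$.

We measure the size of the switching by $b=\max_l\{E[\mu_l(S_1)-\mu_l(S_0)]^2\}^{1/2}$, where $\mu_l$ is the intercept of equation $l$.

**Remarks.** The contraction condition in (B1) is the one used by Li, Safikhani and Shojaie (2022). (B2) is Doeblin's condition and gives uniform mixing. A model in the class has $b=0$ exactly when it does not switch. When only the intercept switches, the family (3) with $v\in V_k$ belongs to the class for a $\Lambda$ that does not depend on $d$, provided its transition matrix is positive and (B3) holds.

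### 4.2 Asymptotic results

We begin with the scalar result on which the others rest.

**Theorem 1.** *Let $0<p<1$, $j\ge1$ and $r\ge2$.*

1. *Suppose $p<w_{j-1}$. There are $\rho\in(0,1)$, a finite chain with all $p_{il}>0$ and all $p_{ii}\ge p$, and distinct numbers $g(i)$, with the following property. For every $\theta\in(0,1)$, the model*
$$z_t=\beta g(S_t)+\rho(1-\theta)z_{t-1}+\sqrt{1-\theta}\,\varepsilon_t,\qquad \beta^2=\theta(1-\rho^2+\rho^2\theta), \tag{5}$$
*is masked to order $4j-1$.*
2. *Suppose (2) switches and $a$ is constant. If $\sigma$ is constant and the persistence exceeds $w_j$, then some joint cumulant of order between $3$ and $4j$ is non-zero. If $\sigma$ may switch and the persistence exceeds $2/3$, then some fourth cumulant is non-zero.*
3. *There is a switching model (2) that is masked to order $r$, has persistence at least $p$, and satisfies $p_{il}>0$, $\sigma^2(i)<1$ and $a(i)=\rho\sigma^2(i)$ for all $i,l$. Its states need not have distinct parameters.*

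Parts (1) and (2) give the exact thresholds for a switching intercept. Parts (2) and (3) show that switching in the autoregressive coefficient is necessary for masking to order four at persistence above $2/3$. As $\theta\to1$ in (5), the distance between any two intercepts diverges in units of the error standard deviation. Masking therefore does not require overlapping regimes.

The next two results concern the family (3), with $d=k^2\to\infty$. Constants may depend on the scalar model.

**Theorem 2.** *Fix a model from part (1) or (3) of Theorem 1 that is masked to order $r\ge2$, and fix $\delta>0$. There is $c>0$ such that the following hold whenever $T\le d^{(r+1)/2-\delta}$.*

1. *Uniformly over polynomials $f$ of degree at most $d^c$,*
$$|E_{\mathbb P}f-E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$
2. *For each state $i$, uniformly over estimators $\hat A$ whose entries are such polynomials,*
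$$E\|\hat A-A(i)\|_F^2\ge(1-o(1))\rho^2\theta_i^2,$$
*where the expectation includes $v$, drawn uniformly from $V_k$.*

The constant estimator $\rho I$ has loss $\rho^2\theta_i^2$. Low-degree estimators thus do no better than ignoring the data, even when they know the scalar model. Far smaller samples do contain the information.

**Proposition 1.** *Fix a scalar model as in Theorem 2 and treat it as known.*

1. *If $T\ge C\sqrt d\log d$, exhaustive search over $V_k$ recovers $\pm v$ with probability tending to one.*
2. *For model (5) with $w_j<p<w_{j-1}$, the same is achieved in polynomial time if $T\ge Cd^{2j}\log d$.*

Recovering $\pm v$ determines every $A(i)$ and $\Sigma(i)$ exactly. Since $K^*\asymp d$, Theorem 2 and Proposition 1(2) give the third column of the table. Theorem 1(3) then gives the following.

**Corollary 1.** *For every $p<1$ and $\kappa>0$ there is a family (3), with fixed $M$ and persistence at least $p$, and there is $c>0$, such that for $C\sqrt d\log d\le T\le d^{\kappa}$ exhaustive search is exact with probability tending to one, while no polynomial estimator of $A(i)$ of degree at most $d^c$ is consistent in mean square.*

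To compare with Maung (2021), take $r=11$ and $T=d^5$. This order is available at any persistence below one, and with only the intercept switching when $p<8/15$. There are $O(d^2)$ candidate parameters, $K^*\asymp T^{1/5}$, and the smallest non-zero coefficient is of order $d^{-1/2}$. His rate conditions (A8) and (A9) then hold with Lasso penalty $d^{-2}$ and SCAD penalty $d^{-1}$. Yet no low-degree initial estimator is consistent in mean square.

This does not contradict his theorems, whose local conditions (A5)–(A7) we do not impose. It shows that the rate conditions, even with persistent regimes, cannot supply such an initial estimator.

The last result places no restriction on computation.

**Theorem 3.** *Let $w_j<p<w_{j-1}$, assume (B4), and put $b_T=(\log d/T)^{1/(8j)}$.*

1. *For each $\Lambda$ there are $C_0$ and $C$ such that, uniformly over $\mathcal C(p,\Lambda)$, the test (4) has size tending to zero when $b=0$ and power tending to one when $b\ge Cb_T$.*
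2. *There are $c>0$ and $\Lambda_0$, depending only on $p$, such that for $\Lambda\ge\Lambda_0$, every test of $b=0$ against $b\ge cb_T$ in $\mathcal C(p,\Lambda)$ has maximal type I and type II errors whose sum is at least $1-o(1)$. This remains true when the alternatives have a fixed number of regimes with distinct intercepts.*

## 5. Concluding remarks

For low-degree estimators, the exponent $1/4$ in the growth condition cannot be raised beyond $1/2$ at any persistence. It is the exact exponent in our switching-intercept family when $8/15<p<2/3$. In the full model, no positive exponent works for all $M$.

Several questions remain. We have not minimized $M$, and the examples say nothing about two or three regimes. Our upper bounds cover detection in the whole switching-intercept class, but estimation only in the constructed family. We do not know whether Theorem 1(3) holds with distinct parameters in every state, nor the thresholds below $2/3$ when variances switch.

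## Appendix A. Proofs for section 4

We first collect the intermediate results. Constants $c,C>0$ may change from line to line. Let $\varepsilon$ be standard normal and let $h_n$ be the orthonormal Hermite polynomials. Since $h_{2i}(0)^2=(2i-1)!!/(2i)!!$ and $h_{2i+1}(0)=0$, induction gives $\sum_{n\le2j+1}h_n(0)^2=1/w_j$. Cauchy–Schwarz then gives the classical Christoffel bound

$$w_jG(0)^2\le EG(\varepsilon)^2\qquad\text{for polynomials $G$ of degree at most }2j+1. \tag{A.1}$$

Equality holds for the even polynomial $G_j=w_j\sum_{n\le2j}h_n(0)h_n$, which has $G_j(0)=1$.

**Lemma 1.** *In (2), let $|m|,\sigma\le\Lambda$ and $|a|\le1-1/\Lambda$, with $\Lambda\ge2$. Suppose the chain or its time reversal satisfies (B2). Then a joint cumulant of $z$ at $n$ dates of diameter $L$ is bounded in absolute value by $(n\Lambda)^{Cn}e^{-L/(4n\Lambda)}$, with $C$ absolute.*

*Proof.* Minkowski's inequality gives $\|z_t\|_q\le C\Lambda^2\sqrt q$, which settles $L=0$. Otherwise two consecutive dates $s<s'$ are at least $L/n$ apart. Restart the recursion from zero midway between them. This changes each $z_t$ with $t\ge s'$ by at most $C\Lambda^2\sqrt q\,e^{-L/(2n\Lambda)}$ in $L^q$.

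The restarted variables can be coupled with a copy independent of the variables up to $s$, with failure probability at most $Ce^{-L/(2n\Lambda)}$. Indeed, (B2) bounds the absolute regularity coefficients, and these are symmetric in time. By Hölder's inequality, each moment entering the cumulant is within the stated bound of its value for two independent groups. For independent groups the cumulant is zero. ∎

In Lemmas 2 and 3 and the proof of Theorem 1, the orders and persistence levels are fixed and $N\to\infty$ is an auxiliary integer. A quantity is *negligible* if it is $O(N^{-K})$ for every $K$. In the end, $N$ is fixed at a large value.

**Lemma 2.** *Let $q\in\{1,2\}$ and $0\le p_0<1$. Let $\varphi$ be a polynomial map on $\mathbb R^q$ of degree at most $r$, with $\varphi(0)=0$, whose first $q$ components are the coordinates. Suppose $\bar\varphi/(1-p_0)$ is interior to the convex hull of $\varphi(\mathbb R^q)$. Let vectors $\bar\varphi_N(x)$ satisfy*

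$$\|\bar\varphi_N(x)-\bar\varphi\|\le C(1+\|x\|)/N\qquad(\|x\|\le N),$$

*with first $q$ components $-\lambda x/N$ for a constant $\lambda>0$. Then there are an integer $n_0$ and $\delta_0\in(0,1/8)$ such that, for large $N$, the grid $\mathcal X=n_0^{-1}\mathbb Z^q\cap[-\delta_0N,\delta_0N]^q$ carries a transition matrix $R$ with the following properties.*

1. *$R(x,x)\ge p_0$ and $N^{-C}\le R(x,x')/\mathcal E(x,x')\le C$, where $\mathcal E(x,x')=e^{-\|x-x'\|}+e^{-\|x'\|}$.*
2. *$\sum_{x'}R(x,x')\varphi(x'-x)=\bar\varphi_N(x)$ outside a set of negligible stationary probability.*

*Proof.* By continuity, $\bar\varphi/(1-p_0)$ is interior to the hull of $\varphi(F)$ for a finite set $F$ of rational points. Choose $n_0$ with $F\subset n_0^{-1}\mathbb Z^q$. Call $x$ *inner* if $x+F\subset\mathcal X$.

In row $x$, place mass $p_0$ at $x$ and add $N^{-r-2}\mathcal E(x,\cdot)$. The latter contributes $O(N^{-2})$ to the mass and to the $\varphi$-moments. If $x$ is inner, the remaining mass can be placed on $x+F$ so that the equation in (2) holds, provided $\delta_0$ is small and $N$ large. Otherwise spread it proportionally to $e^{-\|x'\|}$. Property (1) follows.

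Put $u=x/\sqrt N$ and $V(x)=\sum_i\cosh u_i$. At inner states, Taylor's formula gives

$$RV-V\le N^{-1}\sum_i(C\cosh u_i-\lambda u_i\sinh u_i)\le(C'-V)/N.$$

At the other states, $V\ge ce^{c\sqrt N}$ and $RV\le(p_0+o(1))V+C$, so the last bound holds there too. The stationary mean of $V$ is therefore at most $C'$. Markov's inequality gives (2). ∎

A function of words over a finite alphabet is *rational* if it has the form $f(x_1\cdots x_L)=\ell\,\mathsf M_{x_1}\cdots\mathsf M_{x_L}\omega$ for finite matrices $\mathsf M_x$ and vectors $\ell,\omega$. We use the standard closure properties (Berstel and Reutenauer, 2011, chapter 1). Rational functions are closed under:

- sums and pointwise products;
- concatenation products $(ff')(\mathbf x)=\sum_{\mathbf x=\mathbf x'\mathbf x''}f(\mathbf x')f'(\mathbf x'')$, and inverses for this product when the empty word has a non-zero value;
- summation over one component of a product alphabet.

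They include the indicators of regular languages and all products of factors that depend on adjacent letters.

The *moment array* of a stationary process is $Z(\mathbf n)=E\prod_tz_t^{n_t}$, for words $\mathbf n$ over $\{0,\ldots,r\}$ of degree $\sum_tn_t\le r$. Arrays are set to zero on words of higher degree, and identities between arrays refer to degree at most $r$. The moment array of (2) is rational, because conditional expectation preserves the functions of $(S_t,z_t)$ that are polynomials of degree at most $r$ in $z_t$. Cumulants of any array are defined by the usual moment–cumulant formula.

The next lemma turns approximate moment matching into exact matching.

**Lemma 3.** *Let $X_t=(\alpha_t,\tau_t)$ be the stationary chain whose time reversal has the matrix $R$ of Lemma 2, with $\tau$ absent if $q=1$. Let $Z$ be the moment array of*

$$z_t=\beta(\tau_t)\alpha_t+a(\tau_t)z_{t-1}+\sigma(\tau_t)\varepsilon_t, \tag{A.2}$$

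*where $|\beta|,|\beta|^{-1},\sigma\le N^C$ and $|a|\le1-N^{-C}$. Let $\tilde Z$ be a rational array that equals one on words of zeros and is unchanged by adding a zero at either end. Suppose that:*

- *its cumulants at dates of diameter $L$ are bounded by $N^Ce^{-L/N^C}$;*
- *$|\tilde Z-Z|\le\eta L$ on words of length $L$, with $\eta>0$ negligible.*

*Then, for large $N$, there is a stationary chain with positive transition matrix on a finite set $\mathcal X\times\mathcal U$ such that (A.2), driven by its first component, has moment array exactly $\tilde Z$. From every state, the first component stays unchanged with probability at least $(1-o(1))p_0$.*

*Proof.* We allow $\eta$ to increase from line to line while remaining negligible.

**Step 1: the missing noise.** The array of a sum of independent processes is the convolution

$$(Z*Z')(\mathbf n)=\sum_{\mathbf m\le\mathbf n}\binom{\mathbf n}{\mathbf m}Z(\mathbf m)Z'(\mathbf n-\mathbf m).$$

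Convolution preserves rationality. The inverse of $Z$ is a finite Neumann series, since degrees are at most $r$. Hence $\Xi=\tilde Z*Z^{*(-1)}$ is rational, although it need not be the array of any process.

The cumulants of $\Xi$ are the differences of those of $\tilde Z$ and $Z$. They are bounded by $\eta(L+1)$, and by $N^Ce^{-L/N^C}$ in view of Lemma 1. Taking a geometric mean bounds them by $\eta e^{-2\gamma L}$, with $\gamma=N^{-C}$.

Expand $\Xi(\mathbf n)$ as a sum, over partitions of the dates counted with multiplicity, of products of cumulants. Give each block $B$ the integer span $[\min B-1,\max B+2]$. For a word of length $L$ and positive degree, let $\Omega(\mathbf n)$ be the sum over partitions whose spans are connected by overlaps and have union exactly $[1,L]$. Put $\Omega=0$ in degree zero. Then $|\Omega(\mathbf n)|\le\eta e^{-2\gamma L}$.

Let $\Xi^\circ$ be $\Xi$ restricted to words with no non-zero letter in the first position or the last two. Grouping blocks into connected clusters gives

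$$\Xi^\circ=(1-\mathbf 0-\Omega)^{-1} \tag{A.3}$$

for the concatenation product, where $\mathbf 0$ is the indicator of the one-letter word $0$. Solving (A.3) for $\Omega$ shows that $\Omega$ is rational.

**Step 2: adding the noise by reweighting paths.** For a polynomial $Y$ of degree at most $r$ in the $z_t$, put $\Psi_Y=E[Y\mid X]$. This is a polynomial of degree at most $r$ in each $\alpha_t$. Let $\nabla_t$ be the finite-difference operator in $\alpha_t$ that uses $r+1$ nearest grid points and differentiates such polynomials exactly. Define

$$\mathcal D_t=\frac{1}{\beta(\tau_t)}\nabla_t-\frac{a(\tau_{t+1})}{\beta(\tau_{t+1})}\nabla_{t+1}.$$

The corresponding change in $(\alpha_t,\alpha_{t+1})$ moves $z_t$ and no other observation. Hence $\mathcal D_t\Psi_Y=\Psi_{\partial Y/\partial z_t}$.

Place a word $\mathbf n$ with $\Omega(\mathbf n)\ne0$ on an interval $I$. Then $\mathcal D^{\mathbf n}=\prod_t\mathcal D_t^{n_t}$ is a matrix on $\mathcal X^I$ that changes only interior coordinates. With $\Pi$ denoting path probabilities, put

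$$f_{\mathbf n}(\mathbf x)=\sum_{\mathbf x'}\frac{\Pi(\mathbf x')}{\Pi(\mathbf x)}\mathcal D^{\mathbf n}(\mathbf x',\mathbf x),\qquad f(\mathbf x)=\sum_{\mathbf n}\frac{\Omega(\mathbf n)}{\mathbf n!}f_{\mathbf n}(\mathbf x),$$

where $\mathbf n$ has the length of $\mathbf x$. Conditioning on the coordinates outside the interior of $I$ shows that $E[\mathcal D^{\mathbf n}\Psi]=E[f_{\mathbf n}(X_I)\Psi]$ for every bounded function $\Psi$ of the path. In particular, $f(X_I)$ has conditional mean zero given those coordinates.

The paths $\mathbf x$ and $\mathbf x'$ differ in at most $r$ places, by bounded amounts. Lemma 2(1) therefore gives $|f_{\mathbf n}|\le N^C$. There are at most $(L+1)^r$ relevant words $\mathbf n$ of length $L$, so

$$|f(\mathbf x)|\le\eta e^{-\gamma L}. \tag{A.4}$$

Expanding each $\mathcal D_t^{n_t}$ by the binomial formula and using the closure properties shows that $f$ is rational.

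Let $F(\mathbf x)$ be the sum of $\prod_If(\mathbf x_I)$ over all families of disjoint subintervals, with the empty family contributing one. The operator attached to one interval commutes with multiplication by functions of any disjoint interval. Thus (A.3) gives, for every monomial $Y$ of degree at most $r$ and all large $n$,

$$E[F(X_{-n}\cdots X_n)\Psi_Y]=\sum_{\mathbf n}\frac{\Xi^\circ(\mathbf n)}{\mathbf n!}E[\partial^{\mathbf n}Y]=(\Xi*Z)(Y)=\tilde Z(Y). \tag{A.5}$$

**Step 3: the reweighted law is a finite hidden Markov law.** We use the invariant-cone method of Heller (1965). Write $f(\mathbf x)=\ell\,\mathsf M_{\mathbf x}\omega$. On the span of the row vectors $\ell\,\mathsf M_{\mathbf x}$, define

$$|u|_*=\sup_{\mathbf x}e^{\gamma\,\mathrm{length}(\mathbf x)}|u\,\mathsf M_{\mathbf x}\omega|,$$

and factor out the vectors with $|u|_*=0$. By (A.4) this is a finite norm. It satisfies $|\ell|_*\le\eta$, $|u\mathsf M_x|_*\le e^{-\gamma}|u|_*$ and $|u\omega|\le|u|_*$.

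Consider the linear maps

$$\mathcal T_x(s,u)=(s+u'\omega,\ u'),\qquad u'=(u+s\ell)\mathsf M_x.$$

Applying them along $\mathbf x$, starting from $(1,0)$, produces first coordinate $F(\mathbf x)$. If $|u|_*\le\sqrt\eta$, then $\mathcal T_x(1,u)=(s',u')$ has $s'=1+O(\sqrt\eta)$ and $|u'/s'|_*<e^{-\gamma/2}\sqrt\eta$, because $\sqrt\eta=o(\gamma)$.

Choose a polytope, with vertex set $\mathcal U$, between the balls of radii $e^{-\gamma/2}\sqrt\eta$ and $\sqrt\eta$. An interior point is a strictly positive combination of all the vertices. Hence

$$\mathcal T_x(1,u)=\sum_{u'\in\mathcal U}\lambda_x(u,u')\,(1,u'),\qquad\lambda_x(u,u')>0\quad(u\in\mathcal U),$$

and $(1,0)$ is also a positive combination of the vectors $(1,u')$.

Let $K$ be the forward transition matrix of $X$, and let $K(\mathbf x\mid x)$ be the probability that $x$ is followed by $\mathbf x$. Define

$$\mathbf T((x,u),(x',u'))=K(x,x')\lambda_{x'}(u,u'),\qquad\psi(x,u)=1+\sum_{\mathbf x\ne\emptyset}K(\mathbf x\mid x)\,u\,\mathsf M_{\mathbf x}\omega.$$

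Then $|\psi-1|\le\sqrt\eta/\gamma$. By linearity, $\mathbf T\psi-\psi=\sum_{\mathbf x\neq\emptyset}K(\mathbf x\mid x)f(\mathbf x)$, which is zero by Step 2. So $\operatorname{diag}(\psi)^{-1}\mathbf T\operatorname{diag}(\psi)$ is a positive stochastic matrix. Its first component stays with probability $(1+o(1))K(x,x)$, and $K(x,x)=R(x,x)\ge p_0$.

The weights $F(X_{-n}\cdots X_n)$ define probability laws built from products of $\mathbf T$, with boundary vectors that do not depend on $n$. By the Perron–Frobenius theorem, their finite-dimensional marginals converge to those of the first component of the new stationary chain. Since $|a|<1$, $\Psi_Y$ is a uniform limit of functions of finitely many coordinates. Letting $n\to\infty$ in (A.5) completes the proof. ∎

**Lemma 4.** *Under (B1), (B2) and (B4), $\max_{\mathbf i}|\hat\Gamma_{\mathbf i}-\Gamma_{\mathbf i}|\le C\sqrt{\log d/T}$ with probability tending to one, uniformly over the class.*

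*Proof.* It suffices to control the time averages of products $Y_t$ of at most $4j$ coordinates of $W_t$. These coordinates are uniformly sub-Gaussian.

By (B2), the chain can be driven by i.i.d. random maps, each constant with probability at least $1/\Lambda$. Let $Y_t^H$ be the conditional expectation of $Y_t$ given the last $H$ maps and errors. Resampling the earlier ones and using $\|A\|\le1-1/\Lambda$ gives $\|Y_t-Y_t^H\|_2\le Ce^{-cH}$. In particular, the autocovariances of $Y_t$ are summable.

Take $H=\lceil T^{1/8}\rceil$ and let $\bar Y_t$ be $Y_t^H$ truncated at $\pm H$. Then $\|Y_t-\bar Y_t\|_2\le C\exp(-cT^{1/(16j)})$. Sums of $\bar Y_t$ over blocks of length $H$ are bounded by $H^2$ and have variance $O(H)$. Alternate blocks are independent. By the Bernstein and Chebyshev inequalities, the average of $Y_t$ deviates from its mean by more than $x$ with probability at most

$$4\exp\{-cTx^2/(1+H^2x)\}+Cx^{-2}\exp(-cT^{1/(16j)}).$$

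Take $x=C\sqrt{\log d/T}$ and sum over the at most $(2d+1)^{4j}$ products. ∎

### A.1 Proof of Theorem 1

**Proof of (1).** Put $r=4j-1$, $\rho=1-1/N$ and $\pi_0=N(0,(1-\rho^2)^{-1})$. On polynomials of degree at most $r$, define

$$\mathcal P\phi(x)=E\phi(\rho x+\varepsilon),\qquad\tilde R=(\mathcal P-pI)/(1-p),$$

$$\tilde Z(\mathbf n)=\int x^{n_1}\tilde R\big(x^{n_2}\tilde R(\cdots x^{n_L})\big)\,d\pi_0.$$

The operator $\tilde R$ is self-adjoint in $L^2(\pi_0)$ and fixes constants. Its other eigenvalues, $(\rho^n-p)/(1-p)$, lie in $[0,\rho]$ for large $N$. Thus $\tilde Z$ is rational and shift invariant, and it factorizes across a gap of length $L$ up to an error $N^C\rho^L$. This gives the cumulant bound in Lemma 3.

Apply Lemma 2 with $q=1$, $p_0=0$, $\varphi(x)=(x,\ldots,x^r)$ and

$$\bar\varphi_N(x)=E\varphi(\varepsilon-x/N)/(1-p),\qquad\bar\varphi=E\varphi(\varepsilon)/(1-p).$$

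By the separating hyperplane theorem, $\bar\varphi$ is interior if $E\phi(\varepsilon)>p\phi(0)$ for every non-zero, non-negative polynomial $\phi$ of degree at most $r$. Such a $\phi$ is a sum of squares of polynomials of degree at most $2j-1$. The inequality therefore follows from (A.1) and $p<w_{j-1}$. We obtain $R\phi=\tilde R\phi$ for all $\phi$ of degree at most $r$, outside a set of negligible probability.

Use (A.2) with $\beta=1$, $a=0$ and $\sigma=e^{-N}$. The noise changes moments negligibly. Because $R$ is the backward matrix,

$$E[\phi(X_1)\Psi(X_2,X_3,\ldots)]=E[R\phi(X_2)\Psi(X_2,X_3,\ldots)].$$

Remove the dates one at a time, replacing $R$ by $\tilde R$ at each step. The intermediate polynomials have coefficients bounded by $N^C$, so each step has a negligible cost.

We are left with $\pi(\phi)$, where $\pi$ is the stationary law of $R$ and, by self-adjointness, $\pi_0(\phi)=\tilde Z(\mathbf n)$. Write $\phi-\pi_0(\phi)=(I-\tilde R)\phi'$, where $\phi'$ has coefficients bounded by $N^C$. Then $\pi(\phi)-\pi_0(\phi)=\pi(R\phi'-\tilde R\phi')$ is negligible too. Lemma 3 now gives a positive chain for which $\alpha_t+\sigma\varepsilon_t$ has array $\tilde Z$.

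Replace $\varepsilon_t$ by a finitely supported variable with the same first $r$ moments, whose law depends on the current state. The $(r+1)$-point Gauss–Hermite rule has positive weights. These stay positive when the nodes are moved slightly and the moment equations are solved again. We can therefore make all values of $\alpha_t+\sigma\varepsilon_t$ distinct across states and nodes. Adding the node to the state gives a positive matrix $R'$ and an injective function $g$ with array $\tilde Z$.

Let $S_t$ have transition matrix $pI+(1-p)R'$. Its powers are the same binomial mixtures of powers of $R'$ as the powers of $\mathcal P$ are of powers of $\tilde R$. Hence $g(S_t)$ has the moments of the Gaussian AR(1) up to order $r$. The process (5) then has no cumulants of orders $3,\ldots,r$. It has the AR(1) spectral density, because

$$\beta^2+(1-\theta)|1-\rho e^{i\omega}|^2=|1-\rho(1-\theta)e^{i\omega}|^2.$$

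**Proof of (2).** Put $\ell=m(S_1)-m(S_0)$ and $U=\Delta z_1-a\Delta z_0$. Given the chain, $U$ is normal with mean $\ell$ and variance $\sigma^2(S_0)+\sigma^2(S_1)$.

Suppose $\sigma$ is constant. Then $b^2=E\ell^2>0$. If the cumulants of $U$ of orders $3,\ldots,4j$ vanished, $\ell/b$ would have standard normal moments up to order $4j$. This would give $P(\ell=0)\le EG_j(\ell/b)^2=w_j$, a contradiction.

For the second claim, let $p\in(2/3,1)$ be at most the persistence. Put $\nu_t=\sigma^2(S_t)-EU^2/2$ and $V=\nu_0+\nu_1$. The fourth cumulant of $U$ equals

$$3E(V+\ell^2)^2-2E\ell^4.$$

Let $J$ be the event that the parameters change between dates 0 and 1. Stationarity gives $E[\nu_1^2;J]=E[\nu_0^2;J]\le(1-p)E\nu_0^2$. Hence

$$E[V^2;J]\le4(1-p)E\nu_0^2,\qquad E[V^2;J^c]\ge4pE\nu_0^2.$$

It follows that

$$E(V+\ell^2)^2\ge E\Big[(V+\ell^2)^2+\frac p{1-p}V^2;\,J\Big]\ge pE\ell^4.$$

The fourth cumulant is thus at least $(3-2/p)E(V+\ell^2)^2$. If it vanishes, then $\ell=0$ and $\nu_0=0$ almost surely, so the model does not switch.

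**Proof of (3).** Fix $p_0\in(p,1)$ and $\rho=1-1/N$. For a state $(\alpha,\tau)$ with $|\tau|\le N/8$, set

$$s=\frac1{2(1-\rho^2)}+\tau,\qquad\beta=\frac1{1+\rho^2s},\qquad\sigma^2=\beta s,\qquad a=\rho\sigma^2.$$

Then $(1-\rho^2)s\in[1/4,3/4]$, so $0<\sigma^2<1$ and $0<a<\rho$. These parameters have the following meaning. If $z_t\sim N(\alpha,s)$ and $z_{t-1}=\rho z_t+\varepsilon$, then $z_{t-1}\sim N(\rho\alpha,1+\rho^2s)$, and (A.2) is the regression of $z_t$ on $z_{t-1}$.

We seek a backward matrix such that

$$\sum_{x'}R(x,x')N(\alpha',s')\quad\text{and}\quad N(\rho\alpha,1+\rho^2s)\quad\text{share their first $r$ moments.} \tag{A.6}$$

This is a moment version of the intertwining relation of Rogers and Pitman (1981). Define polynomials $H_n$ by $\sum_nH_n(\alpha,\tau)u^n/n!=e^{u\alpha+u^2\tau/2}$. Comparing moment generating functions shows that (A.6) is equivalent to

$$\sum_{x'}R(x,x')H_n(x'-x)=H_n\big(-\alpha/N,\ \tfrac12-(1-\rho^2)\tau\big),\qquad1\le n\le r.$$

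Apply Lemma 2 with $\varphi=(\alpha,\tau,H_2,\ldots,H_r)$, these targets, and target $-\tau/N$ for the second coordinate. The limit $\bar\varphi$ has first two components zero and remaining components $H_n(0,1/2)$.

To check the interior condition, consider a non-zero, non-negative polynomial $c_0+c'\tau+\sum_{n=1}^rc_nH_n$. For $n\ge3$, $H_n(\cdot,-1)$ is a Hermite polynomial and takes both signs. Evaluating at $(t\alpha,-t^2)$ and letting $t\to\infty$ shows, from the top degree down, that $c_n=0$ for $n\ge3$. Since $H_2=\alpha^2+\tau$ and $\tau$ is unrestricted, the polynomial must be $c_0+c_1\alpha+c_2(H_2-\tau)$, with $c_0,c_2\ge0$ not both zero. The corresponding affine function takes the value $c_0+c_2/(2(1-p_0))>0$ at $\bar\varphi/(1-p_0)$. So (A.6) holds outside a set of negligible probability.

It remains to compare $Z$ with the array $\tilde Z$ of the Gaussian AR(1). For each integer $u$, define a process $z^u$ as follows. Given $X$, draw $z_u\sim N(\alpha_u,s_u)$. Generate later values by (A.2), and earlier values by $z_{t-1}=\rho z_t+\varepsilon_t'$ with independent standard normal errors.

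By the regression identity, $z^{u+1}$ can be generated by the same two recursions from $z_u\sim N(\rho\alpha_{u+1},1+\rho^2s_{u+1})$. Given $(X_t)_{t>u}$, the processes $z^u$ and $z^{u+1}$ therefore differ only in the law of $z_u$. The two laws are those in (A.6), with $x=X_{u+1}$.

Let $Y$ be a monomial of degree at most $r$ with dates in $[1,L]$. Its conditional expectation given $z_u$ and $(X_t)_{t>u}$ is a polynomial in $z_u$ of degree at most $r$. The non-constant coefficients are bounded by $N^C\rho^{\operatorname{dist}(u,[1,L])}$. Hence

$$\sum_u|EY(z^{u+1})-EY(z^u)|\le\eta L$$

with $\eta$ negligible. The limit of $EY(z^u)$ is $Z(Y)$ as $u\to-\infty$, and $\tilde Z(Y)$ as $u\to\infty$. Lemma 3 applies and gives persistence at least $p$ for large $N$. The model switches because $\beta\alpha$ is not constant. ∎

### A.2 Proof of Theorem 2

Whiten the data by $u_1=\sqrt{1-\rho^2}\,y_1$ and $u_t=y_t-\rho y_{t-1}$ for $t\ge2$. This preserves degrees and makes $\mathbb Q$ standard Gaussian. Let $\zeta\in\mathbb R^T$ be the whitened version of $z$. With $h_{\mathbf n}=\prod_th_{n_t}$, put

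$$B_n=\sum_{|\mathbf n|=n}\big(Eh_{\mathbf n}(\zeta)\big)^2.$$

The degree-$n$ Hermite component of $d\mathbb P_v/d\mathbb Q$ is $L_{v,n}=\sum_{|\mathbf n|=n}Eh_{\mathbf n}(\zeta)\,h_{\mathbf n}(v^\top u_1,\ldots,v^\top u_T)$. Therefore

$$E_{\mathbb Q}[L_{v,n}L_{v',n}]=B_n\langle v,v'\rangle^n.$$

The number $n!B_n$ is the squared Euclidean norm of the $n$th derivative tensor of $E\exp(x^\top\zeta-\|x\|^2/2)$ at zero. By masking, this tensor is a sum of products of cumulant tensors, over partitions of $\{1,\ldots,n\}$ into blocks of size at least $r+1$. Summing Lemma 1 over dates bounds the squared norm of the cumulant tensor of order $l\ge2$ by $Tl^{Cl}$. Hence

$$B_n=0\quad(1\le n\le r),\qquad B_n\le n^{Cn}T^{n/(r+1)}\quad(n>r).$$

For independent uniform $v,v'\in V_k$, the variable $k\langle v,v'\rangle$ is a sum of a hypergeometric number of random signs, and that number has mean $k^2/d=1$. Comparison with the binomial law gives $Ee^{k\langle v,v'\rangle}\le e^{\cosh1-1}<2$. So $E|\langle v,v'\rangle|^n\le4\,n!\,k^{-n}$.

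Put $D=\lfloor d^c\rfloor$ and note that $T\le k^{r+1-2\delta}$. For $c$ small and $d$ large,

$$B_nE|\langle v,v'\rangle|^n\le(Dd^{c})^{-n},\qquad1\le n\le2D. \tag{A.7}$$

**Proof of (1).** Let $L_n$ be the average of $L_{v,n}$ over $v$. By (A.7), $\sum_{n=1}^D\|L_n\|_2^2=o(1)$, with norms taken under $\mathbb Q$. Apply Cauchy–Schwarz.

**Proof of (2).** Gaussian hypercontractivity states that $\|f\|_q\le(q-1)^{n/2}\|f\|_2$ for $q\ge2$ and $f$ of degree at most $n$ (O'Donnell, 2014, chapters 9 and 11).

Let $f$ have degree at most $D$, and let $(f^2)_n$ be the degree-$n$ Hermite component of $f^2$. Apply Hölder's inequality to $E_{\mathbb Q}[f^2(f^2)_n]$ with exponents $1+1/D$ and $D+1$, and then hypercontractivity to both factors. This gives $\|(f^2)_n\|_2\le e^2D^{n/2}\|f\|_2^2$. By (A.7),

$$|E_{\mathbb P}f^2-E_{\mathbb Q}f^2|\le e^2\|f\|_2^2\sum_{n=1}^{2D}D^{n/2}\|L_n\|_2=o(1)\,E_{\mathbb Q}f^2. \tag{A.8}$$

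Put $\hat V=(\rho I-\hat A)/(\rho\theta_i)$. Cauchy–Schwarz under $\mathbb Q$ gives

$$\big(E\,v^\top\hat Vv\big)^2\le E_{\mathbb Q}\|\hat V\|_F^2\sum_{n=0}^DB_nE\langle v,v'\rangle^{n+2}.$$

The term $n=0$ of the sum is $1/d$, and the rest is $o(1)$ by (A.7). By (A.8), the right side is $o(1)E_{\mathbb P}\|\hat V\|_F^2$. Expanding the square yields $E\|\hat V-vv^\top\|_F^2\ge1-o(1)$. ∎

### A.3 Proof of Proposition 1

**Proof of (1).** Given $z_0$, the law of $z_1$ is almost surely a finite mixture of at least two distinct normal laws, and so is not normal. Some combination $U_t=\lambda_0z_t+\lambda_1z_{t-1}$ with unit variance is therefore non-Gaussian.

The function $e^{x^2/2}Ee^{ixU_t}$ is entire and not constant. We can thus choose $\phi\in\{\pm\cos,\pm\sin\}$ and a small $s>0$ such that

$$\chi(x)=e^{-s^2(1-x^2)/2}E\phi(sxU_t)$$

has a positive derivative on $(0,1]$. This function is even or odd. The estimator maximizes

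$$\frac1{T-1}\sum_{t=2}^T\phi\big(s\,u^\top(\lambda_0y_t+\lambda_1y_{t-1})\big)\qquad\text{over }u\in V_k.$$

With $x=\langle u,v\rangle$, the argument of $\phi$ is $s(xU_t+\sqrt{1-x^2}\,U_t')$. Here $U'$ is a stationary Gaussian process, independent of $z$, with unit variance and bounded spectral density. Given $z$, the criterion has mean $\hat\chi(x)$, the sample version of $\chi(x)$. At $u=v$ it equals $\hat\chi(1)$.

By the ergodic theorem, $\hat\chi\to\chi$ in $C^1[-1,1]$, and $\hat\chi$ has the parity of $\chi$. With probability tending to one, therefore, $\hat\chi(1)-\hat\chi(x)\ge c(1-|x|)$ for all $x$. Given $z$, the criterion is a Lipschitz function of standard normal variables with constant $C\sqrt{(1-x^2)/T}$. By Gaussian concentration, $u$ does at least as well as $v$ with probability at most $e^{-cT(1-|x|)}$.

If $1-|x|=l/k$, then $u$ differs from $v$ or $-v$ in at most $2l$ coordinates. The error probability is thus at most

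$$o(1)+\sum_{l\ge1}2(3d)^{2l}e^{-cTl/k},$$

which tends to zero for $T\ge Ck\log d$.

**Proof of (2).** The cumulants of orders $3,\ldots,4j-1$ vanish, so each $\Gamma_{\mathbf i}$ of order $4j$ is a cumulant. It equals a product of $4j$ entries of $v$ times a cumulant of $(\Delta z_t,\Delta z_{t-1})$. By the proof of Theorem 1(2), the last factor is non-zero for some pattern of lags.

For that pattern, the $\Gamma_{\mathbf i}$ form a fixed multiple of $v^{\otimes4j}$, with entries $0$ or $\pm cd^{-j}$. By Lemma 4, rounding $\hat\Gamma_{\mathbf i}$ recovers all of them when $T\ge Cd^{2j}\log d$. They determine $\pm v$. ∎

### A.4 Proof of Theorem 3

**Proof of (1).** Write $\Gamma=\max_{\mathbf i}|\Gamma_{\mathbf i}|$. If $b=0$, then $W_t$ is Gaussian and $\Gamma=0$.

Otherwise let equation $l$ attain $b$, and put $\ell=\mu_l(S_t)-\mu_l(S_{t-1})$. The variable $U=(\Delta y_t-A\Delta y_{t-1})_l$ is $\ell$ plus an independent $N(0,2\Sigma_{ll})$ error. It is also a linear form in $W_t$ whose coefficients have $\ell_1$ norm at most $1+\Lambda$. Hence

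$$|EU^{2n}-(2n-1)!!\,(EU^2)^n|\le C\Gamma\qquad(n\le2j).$$

Removing the Gaussian error is a triangular linear map on even moments, with bounded coefficients. So $|E\ell^{2n}-b^{2n}E\varepsilon^{2n}|\le C\Gamma$ for $n\le2j$. Since $G_j$ is even and $b\le2\Lambda$,

$$p\le P(\ell=0)\le EG_j(\ell/b)^2\le w_j+C\Gamma b^{-4j}.$$

Thus $\Gamma\ge c(p-w_j)b^{4j}$, and Lemma 4 gives both claims.

**Proof of (2).** Use (3) and (5) with small $\theta$, and draw $v$ uniformly from the $d$ coordinate vectors. These models and $\mathbb Q$ belong to $\mathcal C(p,\Lambda_0)$ for a fixed $\Lambda_0$, and the alternatives have $b^2\asymp\theta$. With $B_n$ as in A.2, the chi-squared divergence of the mixture from $\mathbb Q$ is $d^{-1}\sum_{n\ge1}B_n$.

Write $g_t=g(S_t)$ and $a=\rho(1-\theta)$. Put $\xi_t=g_t-\rho g_{t-1}$ for $1\le t\le T$. Let $\xi_0,\xi_{-1}$ be the Gram–Schmidt orthonormalization of $g_0$ and $\sum_{n\ge0}a^ng_{-1-n}$. The coordinates of $\xi$ are bounded uniformly in $\theta$, because the linear prediction error of $g_{-1}$ from all other dates has a fixed positive variance. The moments of $\xi$ are standard Gaussian up to order $4j-1$.

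For some matrix $J$, the vector $\zeta$ is $J\xi$ plus an independent $N(0,I-JJ^\top)$ vector. Comparing spectral densities gives $\|J\|^2\le\beta^2/(1-a)^2\le C\theta$. Moreover,

$$E\exp(x^\top\zeta-\|x\|^2/2)=E\exp\big((J^\top x)^\top\xi-\|J^\top x\|^2/2\big).$$

Hence $B_n\le(C\theta)^nB_n'$, where $B_n'$ is defined from $\xi$ as $B_n$ is from $\zeta$.

Mehler's kernel $\mathcal K_\lambda(x,x')=\sum_n\lambda^nh_n(x)h_n(x')$ is analytic in $|\lambda|<1$ and equals $1+O(|\lambda|)$ on bounded sets. For an independent copy $\xi'$,

$$\mathcal G(\lambda):=\sum_nB_n'\lambda^n=E\prod_{t=-1}^T\mathcal K_\lambda(\xi_t,\xi_t')=\nu_\lambda\mathbf P_\lambda^{\,T}\mathbf 1.$$

Here $\mathbf P_\lambda=\mathbf P+O(|\lambda|)$ and $\nu_\lambda=\bar\pi+O(|\lambda|)$, where $\mathbf P$ is the transition matrix of two independent copies of the chain and $\bar\pi$ is its stationary law.

Because $\mathbf P$ is positive, it contracts complex row vectors with zero sum by a factor $1-c$ in $\ell_1$. Suppose $\nu\mathbf 1=1$ and $\|\nu-\bar\pi\|_1\le1$. Then $\nu\mathbf P_\lambda\mathbf 1=1+O(|\lambda|)$, and the normalized vector $\nu\mathbf P_\lambda/(\nu\mathbf P_\lambda\mathbf 1)$ lies within $1-c+O(|\lambda|)$ of $\bar\pi$.

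By induction, on a small disc that does not depend on $T$ or $\theta$, $\mathcal G$ is a product of $T+1$ analytic factors, each within $1/2$ of one. So $\log\mathcal G$ is analytic there and bounded by $CT$. It vanishes to order $4j$ at zero, and the Schwarz lemma gives $|\log\mathcal G(\lambda)|\le CT|\lambda|^{4j}$. Therefore

$$\sum_{n\ge0}B_n\le\mathcal G(C\theta)\le\exp(CT\theta^{4j}).$$

Take $\theta^{4j}=c\log d/T$ with $c$ small. The chi-squared divergence is then at most $d^{-1/2}$, so the total variation distance tends to zero, while $b\asymp b_T$. ∎
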